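# On the Maximum Principle for Differential Inclusions without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider optimal control problems with endpoint and state constraints for autonomous, locally bounded differential inclusions with closed graph. We prove necessary conditions for a $W^{1,1}$-local minimum without any Lipschitz assumption on the dynamics. Its place is taken by a hypothesis from existence theory: wherever the velocity set is not convex, it must depend continuously on the state and the state constraint must be epi-Lipschitz. The costate is a parametrized, possibly set-valued curve. It can move instantaneously along singular directions that depend on the costate itself, and it obeys an energy law during these motions. Examples show that neither the hypothesis nor the set-valuedness can be dropped. As an application we obtain an explicit maximum principle for Filippov systems with one smooth interface. It requires a nondegeneracy condition on the two Hamiltonians, but no assumption on the way the optimal trajectory meets the interface.

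**Keywords** Optimal control · Differential inclusion · Maximum principle · Euler–Lagrange inclusion · Discontinuous dynamics

**Mathematics Subject Classification** 49K21 · 49J53 · 49J52 · 34A60

## 1 Introduction

The aim of this paper is to prove a maximum principle under hypotheses of the kind used to prove existence of solutions. A bounded inclusion $\dot x\in F(x)$ with closed graph and nonempty values has solutions if $F$ is convex-valued or continuous, and more generally if one of the two properties holds at each point [1, 2]. General necessary conditions ask for much more, namely a Lipschitz property of $F$, at least near the optimal velocity. This excludes dry friction, switching across a surface and Hölder nonlinearities. We show that for autonomous, locally bounded inclusions the existence hypothesis suffices.

What has to change is the notion of an adjoint arc. Without a Lipschitz bound the costate can move infinitely fast, in directions that depend on its current value. Near a switching surface, for instance, it moves along the normal in one sense or the other, according to which of the two Hamiltonians is larger. We therefore follow the costate through its jumps and obtain conditions that hold inside them. Away from singularities these conditions reduce to the usual Euler–Lagrange inclusion and maximum condition.

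The starting point is Ioffe's paper [3]. It reduces a constrained problem to unconstrained Bolza problems, and it closes by asking what can be said about velocities at which $F$ is only continuous. We use a reduction of this type with two modifications. The penalty is the total variation of the error in the dynamics, so that competing arcs may jump. This makes relaxation possible without a Lipschitz estimate. In addition, Ekeland's principle is applied in a metric in which pieces of time can be inserted and deleted. This yields the energy law inside the jumps.

Here is how the result relates to earlier work. The partially convexified Euler–Lagrange inclusion, together with the maximum condition, was proved for nonconvex inclusions by Ioffe [4] and Vinter and Zheng [5]; see also [6]. Clarke [7] localized the Lipschitz hypothesis near the optimal velocity, and state constraints were added in [8, 3]. Merely continuous vector fields are admitted in [9, 10], provided the reference field is well behaved.

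Costates of bounded variation occur in the Dubovitskii–Milyutin theory of nonregular mixed constraints (see [11], and [12] for recent work). Our singular directions are a costate-dependent counterpart of the directions of jumps in that theory. There are maximum principles for particular discontinuous systems, such as sweeping processes [13] and systems switching across a surface [14–16]. As far as we know, the latter presuppose transversal crossings or a finite decomposition of the optimal trajectory. Approximate optimality conditions, which are an intermediate step for us, are also well established in other settings [17, 18].

Several of our tools are borrowed. Quadratic decoupling is due to Clarke [19], and the change of time with a nonnegative speed to Dubovitskii and Milyutin (see [20]). Parametrizing through jumps is the graph completion of impulsive control [21]. Describing a singular characteristic by test functions follows Lebeau's generalized bicharacteristics [22], and separating points by Lyapunov functions follows Conley [23].

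Section 2 contains the preliminaries and Sect. 3 the statements. The reduction is carried out in Sect. 4, and the theorems are proved in Sects. 5 and 6. Section 7 gives two examples and a question.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $B$ for the closed unit ball and $B(x,r)=x+rB$. The norm of $W^{1,1}$ is $|x(0)|+\|\dot x\|_1$. Functions of bounded variation are defined at every point, Var is their pointwise variation, and $\int v$ stands for $t\mapsto\int_0^tv$.

### 2.1 Normal Cones and Subdifferentials

By $N(Q,z)$ and $\partial f$ we mean the limiting normal cone and subdifferential, with $N(Q,z)=\emptyset$ if $z\notin Q$. We use the following facts about closed sets and Lipschitz functions [24].

- Both objects have closed graphs, and $\partial(f_1+f_2)\subset\partial f_1+\partial f_2$.
- If $z$ minimizes $f$ on $Q$, then $0\in\partial f(z)+N(Q,z)$.
- Every element of $\partial f^+(z)$ lies in $\lambda\partial f(z)$ for some $\lambda\in[0,1]$, with $\lambda=1$ if $f(z)>0$.
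- The set $\partial d(\cdot,Q)(z)$ lies in $N(Q,z)$ if $z\in Q$, and consists of unit vectors otherwise.
- $N(Q_1\cap Q_2,z)\subset N(Q_1,z)+N(Q_2,z)$ if $N(Q_1,z)\cap(-N(Q_2,z))=\{0\}$.
- If a set-valued mapping has the Aubin property with constant $R$ near a point, then the normals $(q,p)$ to its graph there satisfy $|q|\le R|p|$.

### 2.2 Change of Time

Fix $\kappa>0$. Let $\mathcal V$ be the closed set of pairs $(a,b)\in L^1([0,1],\mathbb R\times\mathbb R^n)$ with $|b|\le\kappa a$ a.e. For such a pair put $\tau(s)=\int_0^sa$ and $\theta=\tau(1)$. Put $\sigma(t)=\min\{s:\tau(s)=t\}$ for $t<\theta$, and $\sigma(\theta)=1$. Then
$$\int_0^1f(s)a(s)\,ds=\int_0^\theta f(\sigma(t))\,dt .$$
We refer to $f\circ\sigma$ as $f$ *in real time*. A property valid for almost every $s$ with $a(s)>0$ holds almost everywhere in real time. The *velocity* of $(a,b)$ is $v=(b/a)\circ\sigma$, extended by zero beyond $\theta$.

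**Proposition 2.1** *The mapping $(a,b)\mapsto(\theta,v)$ is continuous from $\mathcal V$ into $\mathbb R\times L^1(0,\infty)$.*

*Proof* Let $(a_k,b_k)\to(a,b)$. Then $\tau_k\to\tau$ uniformly, and for any bounded continuous $\phi$
$$\int_0^{\theta_k}|v_k-\phi|\,dt=\int_0^1|b_k-a_k\phi(\tau_k)|\,ds\to\int_0^1|b-a\phi(\tau)|\,ds=\int_0^\theta|v-\phi|\,dt .$$
It remains to take $\phi$ close to $v$ in $L^1$. □

### 2.3 Relaxation

Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ and $X=\{x:F(x)\ne\emptyset\}$. We say that $F$ has *property* (O) *at* $x\in X$ if either $F(x)$ is convex, or both of the following hold:

- the restriction of $F$ to $X$ is lower semicontinuous at $x$;
- $X$ is epi-Lipschitz at $x$: there are $e\in\mathbb R^n$ and $\delta>0$ such that $y+\beta B(e,\delta)\subset X$ for all $y\in X\cap B(x,\delta)$ and $\beta\in[0,\delta]$.

At interior points of $X$ the second requirement is automatic, and (O) is Olech's condition [2].

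In the rest of this subsection Graph $F$ is compact and $F(x)\subset\kappa B$. A *quasi-trajectory* on $[0,\theta]$ is a pair $(x,v)$, with $x$ of bounded variation and $v$ measurable, such that $v(t)\in F(x(t))$ a.e. Its *defect* is
$$\operatorname{def}(x,v)=\operatorname{Var}\Big(x-\int v\Big).$$
The defect vanishes exactly when $x$ is a trajectory with velocity $v$.

**Proposition 2.2** *Let $\theta_k\to\theta>0$. Let $x_k$ be functions of bounded variation on $[0,\theta_k]$, and let $(y_k,v_k)$ be measurable with values in* Graph $F$*. Assume that*
$$x_k(0)\to x^0,\quad x_k(\theta_k)\to x^1,\quad \operatorname{Var}\Big(x_k-\int v_k\Big)\to\gamma_1<\infty,\quad\int_0^{\theta_k}|x_k-y_k|^2dt\to0 .$$

*(a) If $v_k\to v$ in $L^1$, there is a quasi-trajectory $(x,v)$ on $[0,\theta]$ from $x^0$ to $x^1$ with defect at most $\gamma_1$.*

*(b) Let* (O) *hold at every point of $X$. Let $\omega_k$ be uniformly bounded and converge in measure to $\omega$, and let $\int_0^{\theta_k}|v_k-\omega_k|\,dt\to\gamma_2$. Then for every $\eta>0$ there is a quasi-trajectory $(\tilde x,\tilde v)$ on $[0,\theta]$ from $x^0$ to $x^1$ with*
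$$\operatorname{def}(\tilde x,\tilde v)\le\gamma_1+\eta,\qquad\int_0^\theta|\tilde v-\omega|\,dt\le\gamma_2+\eta .$$

*Proof* Extend $x_k$ by a constant and $v_k$ by zero beyond $\theta_k$. By Helly's theorem we may assume that $x_k\to x$ pointwise, $v_k\to v$ weakly in $L^1$, and $y_k\to x$ a.e. on $[0,\theta]$. Redefine $x(\theta)$ as $x^1$, the value of $x$ to the right of $\theta$. Then $r=x-\int v$ has variation at most $\gamma_1$ on $[0,\theta]$. Compactness of the graph and Mazur's theorem give, for almost every $t$,
$$x(t)\in X,\qquad d(v_k(t),F(x(t)))\to0,\qquad v(t)\in\operatorname{conv}F(x(t)).\tag{1}$$
Statement (a) follows.

For (b), let $O$ be the set of points of $X$ at which the value of $F$ is not convex. At these points $F|_X$ is continuous in the Hausdorff metric. Hausdorff limits of convex sets are convex, so $O$ is open in $X$.

Put $E=\{t\in(0,\theta):x(t)\in O\}$. If $t_0\in E$ is a point of continuity of $x$, take $e,\delta$ from (O) at $x(t_0)$, with $\delta$ so small that $X\cap B(x(t_0),2\delta)\subset O$. On every sufficiently small interval around $t_0$ we have $x(t)\in B(x(t_0),\delta)$. By Vitali's theorem, finitely many disjoint closed intervals $I_j\subset(0,\theta)$ of this kind cover $E$ up to a set of measure less than a prescribed $\eta'$. Let $I$ be their union and $e_j$ the corresponding vectors.

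Choose a small $\beta>0$, then a large $k$, and put
$$\tilde x(t)=x(t)+\beta e_j+\int_{I_j\cap[0,t]}(v_k-v)\quad\text{on }I_j,\qquad\tilde x=x\quad\text{off }I .$$
The integrals tend to zero uniformly in $t$ as $k\to\infty$. Hence for large $k$ we have $\tilde x(t)\in X$ a.e. and $|\tilde x-x|=O(\beta)$. Let $\tilde v(t)$ be a measurably chosen point of $F(\tilde x(t))$ nearest to $v_k(t)$ on $I$, and nearest to $v(t)$ off $I$.

By (1) and uniform continuity of $F$ on compact subsets of $O$, the integral $\int_I|\tilde v-v_k|$ is as small as we wish. Off $I\cup E$ we have $\tilde v=v$ a.e. Counting the jumps at the ends of the $I_j$, we get
$$\operatorname{def}(\tilde x,\tilde v)\le\operatorname{Var}r+\int_I|\tilde v-v_k|\,dt+2\kappa\eta'+O(\beta).$$
Also
$$\int_0^\theta|\tilde v-\omega|\le\int_I|v_k-\omega|+\int_{[0,\theta]\setminus I}|v-\omega|+\int_I|\tilde v-v_k|+2\kappa\eta'.$$
By weak lower semicontinuity on $[0,\theta]\setminus I$, the upper limit of the sum of the first two terms is at most $\gamma_2$. Choosing $\eta'$, $\beta$ and $k$ in this order completes the proof. □

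## 3 Statements of the Problem and Main Results

We study the problem
$$\text{minimize }\ell(x(0),x(T))\quad\text{s.t.}\quad\dot x\in F(x)\ \text{a.e.},\quad(x(0),x(T))\in S.\tag{OC}$$
Empty values of $F$ are allowed, so (OC) contains the state constraint $x(t)\in X$. Throughout, $\bar x$ is a local minimizer in $W^{1,1}$. The hypotheses are:

- **(H₁)** $\ell$ is Lipschitz near $(\bar x(0),\bar x(T))$ and $S$ is closed.
- **(H₂)** Graph $F$ is closed and $F$ is bounded on a neighborhood of $\bar x([0,T])$.
- **(H₃)** Property (O) holds at all points of $X$ in that neighborhood.

For convex-valued $F$ hypothesis (H₃) is automatic, and $X$ may be any closed set.

Write $N(x,v)$ for $N(\operatorname{Graph}F,(x,v))$, and put
$$H(x,p)=\sup_{v\in F(x)}\langle p,v\rangle,\qquad\underline H(x,p)=\liminf_{x'\to x}H(x',p),\qquad\underline H_X(x,p)=\liminf_{X\ni x'\to x}H(x',p).$$
Here $x'=x$ is allowed, and $H=-\infty$ off $X$. We have $\underline H_X=H$ wherever $F|_X$ is continuous, and $\underline H=\underline H_X$ in the interior of $X$.

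The adjoint system is described by the sets
$$\mathcal N_\varepsilon=\{(x,v,p,q):\ v\in F(x),\ (q,p)\in N(x,v)+\varepsilon B,\ \langle p,v\rangle\ge H(x,p)-\varepsilon\}.$$
Thus $(v,q)$ is an approximate value of $(\dot x,\dot p)$ allowed by the Euler–Lagrange and maximum conditions. The set $\Sigma(x,p)$ of *singular directions* consists of all limits of $q_k/|q_k|$, where
$$(x_k,v_k,p_k,q_k)\in\mathcal N_{\varepsilon_k},\qquad\varepsilon_k\to0,\qquad(x_k,p_k)\to(x,p),\qquad|q_k|\to\infty .$$
The mapping $\Sigma$ has closed graph. The set $\Sigma(x,p)$ is empty if $F$ has the Aubin property at every $(x,v)$ with $v\in F(x)$ and $\langle p,v\rangle\ge\underline H_X(x,p)$. Let $K(x,p)$ be the convex cone generated by $\Sigma(x,p)\cup\{0\}$.

For a function $W(x,p)$ of class $C^2$ put
$$\dot W(x,v,p,q)=\langle W_x(x,p),v\rangle+\langle W_p(x,p),q\rangle,$$
$$D^+W(x,v,p)=\lim_{\varepsilon\downarrow0}\ \sup\{\dot W(x',v',p',q):(x',v',p',q)\in\mathcal N_\varepsilon,\ |(x',v',p')-(x,v,p)|\le\varepsilon\}.$$
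We call $W$ *admissible at* $(x,p)$ if, for some $\varepsilon>0$, $\dot W$ is bounded above on the part of $\mathcal N_\varepsilon$ where $|(x',p')-(x,p)|\le\varepsilon$. A sufficient condition is
$$\langle W_p(x,p),\xi\rangle<0\quad\text{for all }\xi\in\Sigma(x,p).\tag{2}$$
Indeed, a sequence along which $\dot W\to+\infty$ produces a singular direction violating (2).

A *generalized arc* is a pair $(\tau,P)$. Here $\tau$ is a continuous nondecreasing map of $[0,1]$ onto $[0,T]$, and $P:[0,1]\rightrightarrows\mathbb R^n$ has compact graph and nonempty connected values. Intervals on which $\tau$ is constant represent jumps. Given such an arc and a number $h$, we write
$$\chi(s)=\bar x(\tau(s)),\qquad P^t=\bigcup_{\tau(s)=t}P(s),$$
$$P_*(t)=\{p\in P^t:\ \langle p,\dot{\bar x}(t)\rangle=h\ge\underline H_X(\bar x(t),p)\}.$$

**Theorem 3.1** *Assume* (H₁)–(H₃)*. Then there are $\lambda\ge0$, $h\in\mathbb R$ and a generalized arc $(\tau,P)$ with the following properties.*

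*(i) (Nontriviality) Either $\lambda>0$, or some $P(s)$ contains a nonzero vector.*

*(ii) (Transversality) For some $p^0\in P(0)$ and $p^1\in P(1)$,*
$$(p^0,-p^1)\in\lambda\partial\ell(\bar x(0),\bar x(T))+N(S,(\bar x(0),\bar x(T))).$$

*(iii) (Euler–Lagrange condition) Let $s_1<s_2$, and let $W$ be admissible at all $(\chi(s),p)$ with $s\in[s_1,s_2]$ and $p\in P(s)$. Then for all $p_1\in P(s_1)$ and $p_2\in P(s_2)$,*
$$W(\chi(s_2),p_2)-W(\chi(s_1),p_1)\le\int_{\tau(s_1)}^{\tau(s_2)}\max_{p\in P_*(t)}D^+W(\bar x(t),\dot{\bar x}(t),p)\,dt .$$

*(iv) (Maximum principle) $P_*(t)\ne\emptyset$ for almost every $t$.*

*(v) (Energy law) $\underline H(\chi(s),p)\le h\le H(\chi(s),p)$ for every $s$ and every $p\in P(s)$.*

*(vi) (Resolution of jumps) If $W$ is admissible at all points of $\{\bar x(t)\}\times P^t$, then $W(\bar x(t),\cdot)$ is constant on each $P(s)$ with $\tau(s)=t$.*

By (vi), the costate is set-valued only to the extent that admissible functions fail to separate points. The next theorem turns (iii) into a differential inclusion.

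**Theorem 3.2** *Let $(\tau,P)$ be as in Theorem 3.1.*

*(a) Suppose that $P(s)=\{p(s)\}$ and $0\notin\operatorname{conv}\Sigma(\chi(s),p(s))$ on a closed interval. Then the curve $(\tau,p)$ is rectifiable there. In the arc length parametrization it satisfies, almost everywhere and with $t=\tau(s)$,*
$$p'(s)\in\tau'(s)\operatorname{conv}\{q:(q,p(s))\in N(\bar x(t),\dot{\bar x}(t))\}+K(\chi(s),p(s)),\tag{3}$$
*where the first term is read as $\{0\}$ if $\tau'(s)=0$.*

*(b) If $\Sigma(\chi(s),p)=\emptyset$ for some $p\in P(s)$, the assumption of (a) holds near $s$ with $K=\{0\}$. In this case (3) is the usual Euler–Lagrange inclusion.*

*(c) The assumption of (a) holds on all of $[0,1]$ if one function $W$ satisfies (2) at every point $(\chi(s),p)$ with $p\in P(s)$.*

For a Lipschitz mapping restricted to an epi-Lipschitz set $X$, part (c) applies with $W=\langle p,e(x)\rangle$, where $e$ is a smooth inward pointing field. This gives the familiar adjoint arc of bounded variation.

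The next two results concern singularities at which opposite singular directions can occur. In the first, $F$ may be nonconvex and has an arbitrary modulus of continuity across a family of hypersurfaces.

**Corollary 3.1** *Assume* (H₁)*. Let $F(x)=\Gamma(x,g(x))$, where $g\in C^3$ and $\nabla g\ne0$. Let $\Gamma$ be continuous, with nonempty compact values, and Lipschitz in the first argument uniformly in the second. Suppose that for no $t$ is $H(\bar x(t),\cdot)$ constant on a nondegenerate segment parallel to $\nabla g(\bar x(t))$.*

*Then in Theorem 3.1 each $P^t$ is a single point $p(t)$. The function $p$ is continuous, its component orthogonal to $\nabla g(\bar x(t))$ is Lipschitz, and*
$$\langle p(t),\dot{\bar x}(t)\rangle=H(\bar x(t),p(t))=h\quad\text{a.e.}$$

Now let $g\in C^3$, with $\nabla g\ne0$ on the *interface* $\{g=0\}$. Let $F_-$ and $F_+$ be locally Lipschitz on $\mathbb R^n$, with nonempty compact convex values, and put $F_0=\operatorname{conv}(F_-\cup F_+)$. The associated Filippov system is
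$$F=F_-\ \text{ on }\{g<0\},\qquad F=F_0\ \text{ on }\{g=0\},\qquad F=F_+\ \text{ on }\{g>0\}.\tag{4}$$
Let $H_i$ be the Hamiltonian of $F_i$. Put $I(x)=\{-,0,+\}$ on the interface and $I(x)=\{\operatorname{sign}g(x)\}$ elsewhere. We assume:

- **(H₄)** At no point $x=\bar x(t)$ of the interface are $H_-(x,\cdot)$ and $H_+(x,\cdot)$ equal to the same constant on a nondegenerate segment parallel to $\nabla g(x)$.

This holds, for example, if at each such point one of the sets $F_\pm(x)$ contains no velocity tangent to the interface, or is an ellipsoid with the origin in its interior.

**Theorem 3.3** *Let $F$ be given by (4), and assume* (H₁) *and* (H₄)*. Then Theorem 3.1 holds with $P(s)=\{p(s)\}$ for a continuous function $p$. Moreover, there are a bounded measurable $q$ on $[0,T]$ and a continuous real function $\mu$ on $[0,1]$ such that*
$$p(s)=p(0)+\int_0^{\tau(s)}q(t)\,dt+\int_0^s\nabla g(\chi)\,d\mu,\tag{5}$$
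*and the following hold.*

*(a) For almost every $t=\tau(s)$,*
$$q(t)\in\operatorname{conv}\bigcup_{i\in I(\bar x(t))}\{q:(q,p(s))\in N(\operatorname{Graph}F_i,(\bar x(t),\dot{\bar x}(t)))\},$$
*and $\langle p(s),\dot{\bar x}(t)\rangle=h=H_i(\bar x(t),p(s))$ for some $i\in I(\bar x(t))$.*

*(b) The function $\mu$ is constant near $s$ if $g(\chi(s))\ne0$. It is nondecreasing near $s$ if $H_->H_+$ at $(\chi(s),p(s))$, and nonincreasing near $s$ if $H_-<H_+$ there.*

*(c) If $g(\chi(s))=0$, then $h$ lies between $H_-(\chi(s),p(s))$ and $H_+(\chi(s),p(s))$.*

*(d) The function $\mu$ is monotone on every interval on which $\tau$ is constant.*

The last integral in (5) exists in the Riemann–Stieltjes sense because $\nabla g(\chi)$ has bounded variation. The trajectory may cross the interface, touch it or slide along it, on an arbitrary closed set of times.

**Remark 3.1** By (iv), $\langle p,u-\dot{\bar x}(t)\rangle\le0$ for $p\in P_*(t)$ and every $u\in F(\bar x(t))$ such that $d(u,F(\cdot))$ is continuous at $\bar x(t)$. This covers, in our setting, the velocities considered in [3, Sect. 6]. For continuous $F$, Theorem 3.2(b) shows that the usual Euler–Lagrange inclusion can be disturbed only when a velocity without the Aubin property attains the maximum. The question in [3] is whether the inclusion can be kept unchanged, and our theorems do not decide it.

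**Remark 3.2** Like other rules of Fritz John type, Theorem 3.1 can be uninformative. This happens if the costate can leave zero and return at a single instant, as it may under an equality state constraint. Theorem 3.3(d) excludes such excursions. They are also excluded, however irregular $F$ is, if $\underline H(\bar x(t),p)>0$ for all $t$ and all $p\ne0$. Then (v) shows that either $P$ never contains zero, or $P\equiv\{0\}$ and $\lambda>0$.

## 4 Reduction to Bolza Problems

**Proposition 4.1** *Assume* (H₁)–(H₃)*. There are $\varepsilon_m\to0$, bounded sequences $\lambda_m\ge0$ and $h_m$, uniformly bounded Lipschitz functions $p_m$ on $[0,T]$, and functions*
$$x_m\to\bar x\ \text{in }W^{1,1},\qquad y_m\to\bar x\ \text{in }L^\infty,\qquad v_m\to\dot{\bar x}\ \text{in }L^1,$$
*with the following properties.*

*(a) $(y_m,v_m,p_m,\dot p_m)\in\mathcal N_{\varepsilon_m}$ a.e.*

*(b) $\int_0^T\big(|x_m-y_m|\,|\dot p_m|+|\langle p_m,v_m\rangle-h_m|\big)\,dt\to0$.*

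*(c) For almost every $t$ we have $h_m\le H(y_m(t),p_m(t))+\varepsilon_m$, and $H(x,p_m(t))\le h_m+\varepsilon_m$ for some $x\in B(\bar x(t),\varepsilon_m)$.*

*(d) $\liminf(\lambda_m+|h_m|+\|p_m\|_\infty)>0$, and every cluster point $(\lambda,p^0,p^1)$ of $(\lambda_m,p_m(0),p_m(T))$ satisfies the inclusion in (ii).*

*Proof* All assertions are local. Take a bounded open neighborhood of $\bar x([0,T])$ on whose closure (H₂) and (H₃) hold and $F\subset\kappa B$. Redefine $F$ as $\kappa B$ on the rest of a large closed ball, and as $\emptyset$ outside that ball. Then Graph $F$ is compact and (O) holds everywhere. We may also assume that $\ell$ is globally Lipschitz and vanishes at $(\bar x(0),\bar x(T))$.

Fix a small $\varepsilon>0$. The letter $c$ denotes constants depending only on the data. For $w=(w_0,w_1,w_2)\in\mathbb R^{2n+1}$ put
$$\Phi(w)=(\ell(w_0,w_1)+\varepsilon^2)^++d((w_0,w_1),S)+|w_2-T| .$$

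**1. The first minimization.** Give $\mathbb R^n\times\mathcal V$ the metric
$$d(u,u')=|\xi-\xi'|+\|a-a'\|_1+\|b-b'\|_1,\qquad u=(\xi,a,b).$$
Let $\theta$ and $v$ correspond to $(a,b)$, and define
$$\Psi(u)=\inf\{\Phi(x(0),x(\theta),\theta)+\operatorname{def}(x,v)\}.$$
The infimum is over all $x$ with $x(0)=\xi$ such that $(x,v)$ is a quasi-trajectory. We put $\Psi(u)=\infty$ if there is no such $x$ or if $\theta<T/2$. By Propositions 2.1 and 2.2(a), $\Psi$ is lower semicontinuous and the infimum is attained when finite.

At $\bar u=(\bar x(0),T,T\dot{\bar x}(T\,\cdot))$ we have $\Psi\le\varepsilon^2$. Ekeland's principle gives $\hat u=(\hat\xi,\hat a,\hat b)$ such that
$$d(\hat u,\bar u)\le\varepsilon,\qquad\psi:=\Psi(\hat u)\le\varepsilon^2,\qquad\Psi+\varepsilon d(\cdot,\hat u)\ge\psi .$$
If $\psi=0$, there is a feasible trajectory of cost at most $-\varepsilon^2$, which by Proposition 2.1 is close to $\bar x$ in $W^{1,1}$. Hence $\psi>0$ for small $\varepsilon$.

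We replace the distance to $\hat u$ by a quantity that can be read in real time. Divide $[0,1]$ into $k$ equal intervals $\Delta_j$. Choose $k$, $\alpha_j\ge0$ and $\omega_j\in\kappa B$ so that the step function $(\alpha_j,\alpha_j\omega_j)$ is within $\psi$ of $(\hat a,\hat b)$. With $\theta_j=\int_{\Delta_j}a$, put
$$D(u)=|\xi-\hat\xi|+(1+\kappa)\sum_j|\theta_j-\alpha_j/k|+\sum_j\int_{\Delta_j}|b-a\omega_j|\,ds .$$
This function is $(1+2\kappa)$-Lipschitz, and $D(\hat u)\le(1+2\kappa)\psi$. The last sum equals $\int_0^\theta|v-\omega|\,dt$, where $\omega$ takes the values $\omega_j$ on consecutive intervals of lengths $\theta_j$. Thus $D$ depends only on $\xi$, $(\theta_j)$ and $v$.

Any such data are realized by an element $u^c$ with $a=k\theta_j$ on $\Delta_j$, and the triangle inequality gives
$$d(u^c,\hat u)\le D+\psi.\tag{6}$$
So for every quasi-trajectory on $[0,\theta]$ with $\theta\ge T/2$, and every decomposition $\theta=\sum\theta_j$,
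$$\Phi(x(0),x(\theta),\theta)+\operatorname{def}(x,v)+\varepsilon D\ge(1-\varepsilon)\psi.\tag{7}$$

**2. Decoupling.** The cone $\mathcal K=\{a(1,y,v):a\ge0,\ (y,v)\in\operatorname{Graph}F\}$ is closed. Let $\mathcal Z$ be the space of all $z=(\xi,w,\zeta,\rho)$, where $\xi\in\mathbb R^n$, $w\in\mathbb R^{2n+1}$, $\rho\in L^1([0,1],\mathbb R^n)$, and $\zeta=a(1,y,v)$ is summable with values in $\mathcal K$. It is complete in the sum of the Euclidean and $L^1$ distances. Put
$$x(s)=\xi+\int_0^s(av+\rho),\qquad\theta=\int_0^1a,\qquad D(z)=D(\xi,a,av),$$
$$G(z)=\Phi(w)+\|\rho\|_1,\qquad\Pi(z)=\int_0^1a|x-y|^2ds+|(x(0),x(1),\theta)-w|^2 .$$
These functionals are continuous, since $a|y|^2$ is a Lipschitz function on $\mathcal K$.

We claim that for all sufficiently large $M$
$$G+\varepsilon D+\tfrac M2\Pi\ge(1-2\varepsilon)\psi\quad\text{on }\mathcal Z.\tag{8}$$
Otherwise there is a sequence with $\Pi\to0$ and $G+\varepsilon D<(1-2\varepsilon)\psi$. Along it $\xi$, the $\theta_j$ and $\|\rho\|_1$ are bounded, and $\theta$ is eventually close to $T$. In real time, $x-\int v$ has variation at most $\|\rho\|_1$. Pass to a subsequence along which the endpoints, the $\theta_j$ and all terms of $G$ and $D$ converge, as do these variations. Proposition 2.2(b) then gives a quasi-trajectory contradicting (7).

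Fix $M\ge\varepsilon^{-2}$ satisfying (8), and consider the Bolza functional
$$J=G+2\varepsilon D+M\Pi .$$
Let $(\hat x,\hat v)$ realize $\Psi(\hat u)$, and put $\hat\tau=\int\hat a$. Take $a=\hat a$, $y=\hat x\circ\hat\tau$ and $v=\hat v\circ\hat\tau$. Let $\rho$ be the derivative of a fine piecewise linear interpolation of $(\hat x-\int\hat v)\circ\hat\tau$, and take $\xi=\hat\xi$, $w=(x(0),x(1),\theta)$. Interpolation preserves the end values, does not increase the variation, and converges boundedly off a countable set. Hence $G\le\psi$ and $\Pi$ is arbitrarily small, so $\inf J<(1+c\varepsilon)\psi$.

By Ekeland's principle there is a $z$ with $J(z)\le(1+c\varepsilon)\psi$ that minimizes $J+\varepsilon d(\cdot,z)$. Comparison with (8) gives
$$D(z)\le c\psi,\qquad M\Pi(z)\le c\varepsilon\psi,\qquad|G(z)-\psi|\le c\varepsilon\psi.\tag{9}$$
In particular $G(z)>0$. Since $D$ is Lipschitz, $z$ also minimizes $G+M\Pi+c\varepsilon d(\cdot,z)$.

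**3. The first variation.** At this point $z$ put
$$(\pi_0,\pi_1,h)=2M\big((x(0),x(1),\theta)-w\big),\qquad p(s)=-\pi_1-2M\int_s^1a(x-y).$$
Varying $\xi$ gives $|p(0)-\pi_0|\le c\varepsilon$. Varying $w$ gives $(\pi_0,\pi_1,h)\in\partial\Phi(w)+c\varepsilon B$. Hence $|h|\le1+c\varepsilon$, and for some $\lambda\in[0,1]$
$$(p(0),-p(1))\in\lambda\partial\ell(w_0,w_1)+\partial d(\cdot,S)(w_0,w_1)+c\varepsilon B.\tag{10}$$

Let $s$ be a Lebesgue point of $(\zeta,\rho)$. Replace $(\zeta,\rho)$ on $[s,s+\eta]$ by constants $\zeta'=a'(1,y',v')\in\mathcal K$ and $\rho'$. To the right of this interval $x$ changes by $\eta(a'v'+\rho'-av-\rho)+o(\eta)$, and $\theta$ changes by $\eta(a'-a)+o(\eta)$. Put
$$\Lambda(y',v')=M|x(s)-y'|^2-\langle p(s),v'\rangle+h .$$
Expanding the quadratic terms and letting $\eta\to0$, we get at $s$
$$a'\Lambda(y',v')+|\rho'|-\langle p,\rho'\rangle+c\varepsilon(|\zeta'-\zeta|+|\rho'-\rho|)\ge a\Lambda(y,v)+|\rho|-\langle p,\rho\rangle .$$

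Varying $\rho'$ alone shows that $|p|\le1+c\varepsilon$, and that $|p|\ge1-c\varepsilon$ where $\rho\ne0$. Now take $\rho'=\rho$. Letting $a'\to\infty$ gives
$$\Lambda(y',v')\ge-c\varepsilon\quad\text{for all }(y',v')\in\operatorname{Graph}F.\tag{11}$$
If $a(s)>0$, the choice $a'=0$ gives $\Lambda(y,v)\le c\varepsilon$. The choice $a'=a$ shows that $(y,v)$ minimizes $\Lambda+c\varepsilon|\cdot-(y,v)|$ on Graph $F$. So, where $a>0$,
$$\big|\langle p,v\rangle-h-M|x-y|^2\big|\le c\varepsilon,\qquad(2M(x-y),p)\in N(y,v)+c\varepsilon B.\tag{12}$$
Taking $y'=y$ and $y'=x$ in (11), we also obtain
$$\langle p,v\rangle\ge H(y,p)-c\varepsilon,\qquad H(x,p)-c\varepsilon\le h\le H(y,p)+c\varepsilon.\tag{13}$$
By (12), $M|x-y|^2\le c$, and so $|x-y|\le c\varepsilon$.

Since $G(z)>0$, one of its four terms is positive. Accordingly, $\lambda=1$, or the subgradient of the distance in (10) is a unit vector, or $|h|\ge1-c\varepsilon$, or $\|p\|_\infty\ge1-c\varepsilon$. In each case $\lambda+|h|+\|p\|_\infty\ge1/c$.

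**4. Return to real time.** The function $p$ is constant wherever $\int_0^sa$ is. In real time it is therefore Lipschitz on $[0,\theta]$, takes the same values, and satisfies $\dot p=2M(x-y)$. By (9) and (12),
$$\int_0^\theta\big(|x-y||\dot p|+|\langle p,v\rangle-h|\big)\,dt\le c\varepsilon .$$
As $\varepsilon\to0$, relations (6), (9) and Proposition 2.1 give $\xi\to\bar x(0)$, $\theta\to T$ and $v\to\dot{\bar x}$ in $L^1$. Also $\operatorname{Var}(x-\int v)\le G(z)\to0$.

Rescale $[0,\theta]$ linearly to $[0,T]$. Then $x$ and $y$ tend to $\bar x$ uniformly. The rescaling multiplies $\dot p$ by a factor tending to one. Since $N(y,v)$ is a cone and $p$ is bounded, the inclusion in (12) persists with an error tending to zero. Relation (13) gives (c) and the rest of (a).

Finally, replace $x-\int v$ by a fine piecewise linear interpolation. Because $\dot p$ is bounded for each fixed $\varepsilon$, this preserves (b), and it gives arcs converging to $\bar x$ in $W^{1,1}$. Property (d) follows from Step 3 and (10). □

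## 5 Proof of Theorem 3.1

Take the sequences of Proposition 4.1. Passing to a subsequence, we may assume that $\lambda_m\to\lambda$ and $h_m\to h$, and that $v_m\to\dot{\bar x}$ and $\langle p_m,v_m\rangle\to h$ almost everywhere. We may also assume that the graphs of $p_m$ converge in the Hausdorff metric to a compact set $Q\subset[0,T]\times\mathbb R^n$, with fibers $Q(t)$.

For $W\in C^2$ the derivatives of $W$ are Lipschitz on bounded sets. Hence
$$\frac d{dt}W(x_m,p_m)=\dot W(y_m,v_m,p_m,\dot p_m)+r_m,\qquad\|r_m\|_1\to0,\tag{14}$$
because $|r_m|\le c_W\big(|\dot x_m-v_m|+|x_m-y_m|(1+|\dot p_m|)\big)$.

**1. The parametrization.** Let $I\subset[0,T]$ be a closed interval whose ends are rational multiples of $T$, and let $k$ be a positive integer. Let $\mathcal W(I,k)$ be the class of all $W\in C^2$ such that $\dot W\le k$ at those points of $\mathcal N_{1/k}$ where $(x,p)$ is within $1/k$ of
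$$\{(\bar x(t),p'):t\in I,\ p'\in Q(t)\}.$$
For $W$ in this class and large $m$, (14) bounds the derivative of $W(x_m,p_m)$ on $I$ from above by $k+r_m$. The functions themselves are uniformly bounded. Thus their variations on $I$ are bounded in $m$.

In each class choose a countable subset dense for locally uniform convergence. Enumerate all the chosen functions, with their intervals, as $(W_i,I_i)$. Let $C_i>0$ bound the corresponding variations, and put
$$s_m(t)=c_m\Big(t+\sum_i2^{-i}C_i^{-1}\operatorname{Var}\big(W_i(x_m,p_m);I_i\cap[0,t]\big)\Big),$$
where $c_m\ge1/(T+1)$ is chosen so that $s_m(T)=1$. The inverse $\tau_m$ of $s_m$ is $(T+1)$-Lipschitz. For each $i$, the functions $W_i(x_m,p_m)\circ\tau_m$ are Lipschitz on $\tau_m^{-1}(I_i)$, uniformly in $m$.

Along a subsequence, $\tau_m\to\tau$ uniformly and the graphs of $p_m\circ\tau_m$ converge in the Hausdorff metric. Let Graph $P$ be their limit. Then $P^t=Q(t)$.

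Each $P(s)$ is nonempty. It is also connected. If it split into two disjoint compact parts, the curves $p_m\circ\tau_m$ would pass from near one to near the other at parameters tending to $s$. They would then have a cluster point in $P(s)$ outside both parts. The same argument shows that each $P^t$ is connected.

**2. Property (vi).** Let $W$ be admissible on $\{\bar x(t)\}\times Q(t)$. By compactness, $W\in\mathcal W(I,k)$ for some $k$ and some neighborhood $I$ of $t$ in $[0,T]$. By the uniform Lipschitz bound, each chosen member of this class is constant on $\{\bar x(t)\}\times P(s)$ whenever $\tau(s)=t$. By density, so is $W$.

**3. Properties (iv), (v), (i) and (ii).** For almost every $t$, every cluster point $p$ of $p_m(t)$ satisfies $\langle p,\dot{\bar x}(t)\rangle=h$. The maximum condition in $\mathcal N_{\varepsilon_m}$ gives $h\ge\underline H_X(\bar x(t),p)$. Thus all these cluster points lie in $P_*(t)$, which proves (iv).

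Any $p\in P(s)$ is a limit of $p_m(t_m)$, where $t_m\to\tau(s)$ can be chosen so that Proposition 4.1(c) holds at $t_m$. The function $H$ is upper semicontinuous, and $\kappa$-Lipschitz in $p$ where finite. This gives (v).

Property (ii) follows from Proposition 4.1(d). If $\lambda=0$ and $P\equiv\{0\}$, then $h=0$ by (iv), which contradicts the same statement. So (i) holds.

**4. Property (iii).** Choose parameters tending to $s_1$ and $s_2$ at which $p_m\circ\tau_m$ tends to $p_1$ and $p_2$. Let $t_{1m}<t_{2m}$ be the corresponding times. By admissibility and compactness, the functions $\dot W(y_m,v_m,p_m,\dot p_m)$ have a common upper bound on $[t_{1m},t_{2m}]$ for large $m$. By Step 3, for almost every $t$,
$$\limsup_m\dot W(y_m,v_m,p_m,\dot p_m)(t)\le\max_{p\in P_*(t)}D^+W(\bar x(t),\dot{\bar x}(t),p).$$
The maximum is attained and measurable, since $D^+W$ is upper semicontinuous and $P_*$ is measurable with compact values. It remains to integrate (14) over $[t_{1m},t_{2m}]$ and apply Fatou's lemma. □

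## 6 Proofs of the Remaining Results

**Proof of Theorem 3.2** (a) For $e\in\mathbb R^n$, let $J_e$ be the set of parameters in the given interval at which $W=\langle e,p\rangle$ satisfies (2). This set is relatively open. For each $s$, the vectors $e$ with $s\in J_e$ form the interior of the polar cone $K^\circ$, where $K=K(\chi(s),p(s))$. This interior is nonempty.

By (iii), the function $\langle e,p(s)\rangle-C\tau(s)$ is locally nonincreasing on $J_e$, with $C$ a local constant. Taking $n$ linearly independent vectors $e$, we see that $p$ has bounded variation. We pass to arc length.

For $t=\tau(s)$, let $A$ be the closed set of limits of $q_k$, where $(x_k,v_k,p_k,q_k)\in\mathcal N_{\varepsilon_k}$, $\varepsilon_k\to0$ and $(x_k,v_k,p_k)\to(\bar x(t),\dot{\bar x}(t),p(s))$. Every $q\in A$ satisfies $(q,p(s))\in N(\bar x(t),\dot{\bar x}(t))$. Put $\sigma_A(e)=\sup_{q\in A}\langle e,q\rangle$. If $s\in J_e$, then $\langle e,q_k\rangle\to-\infty$ whenever $|q_k|\to\infty$. Hence $D^+W=\sigma_A(e)<\infty$.

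Differentiating (iii) gives, for almost every $s$ and all rational $e\in\operatorname{int}K^\circ$,
$$\langle e,p'(s)\rangle\le\tau'(s)\sigma_A(e),$$
with zero on the right if $\tau'(s)=0$. In that case $p'(s)\in K$. If $\tau'(s)>0$, then $A\ne\emptyset$, and by convexity the inequality extends to all $e\in K^\circ$. Thus $p'(s)/\tau'(s)$ lies in the closure of $\operatorname{conv}A+K$.

This set is closed. Indeed, a suitable $e\in\operatorname{int}K^\circ$ satisfies $\langle e,q\rangle\le C-|q|$ on $A$ and $\langle e,q\rangle\le-|q|$ on $K$. So in Carathéodory representations $\sum\alpha_iq_i+\xi$ of a convergent sequence, every term $\alpha_iq_i$ and $\xi$ is bounded. A term with $|q_i|\to\infty$ has $\alpha_i\to0$ and has its cluster points in $K$. This proves (3).

(b) The mapping $\Sigma$ is empty on a neighborhood of $(\chi(s),p)$. Every $W$ supported in this neighborhood is admissible everywhere, so (vi) gives $P(s)=\{p\}$. Since $P$ is upper semicontinuous, the same argument applies at nearby parameters.

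(c) By compactness, the functions $W+\langle e,p\rangle$ satisfy (2) along the arc for all small $e$. Together they separate points, so (vi) shows that $P$ is single-valued. Condition (2) also excludes $0\in\operatorname{conv}\Sigma$. □

In the next two proofs $\nu$ is a $C^2$ field equal to $\nabla g/|\nabla g|^2$ near the trajectory (Corollary 3.1), or near its points on the interface (Theorem 3.3). We put
$$\Theta(x,p)=p-\langle p,\nu(x)\rangle\nabla g(x).$$

**Proof of Corollary 3.1** The mapping $F$ is $R$-Lipschitz on each level set of $g$, for some $R$. Moving along a level set shows that every Fréchet normal $(q,p)$ to Graph $F$ at $(x,v)$ satisfies $|\Theta(x,q)|\le R|p|$. The same then holds for limiting normals. Hence the components of $\pm\Theta$ are admissible.

By (iii) and (vi), $\Theta(\bar x(t),p)$ is independent of $p\in P^t$ and Lipschitz in $t$. Thus the connected set $P^t$ is a point or a segment parallel to $\nabla g(\bar x(t))$. By (v), $H(\bar x(t),\cdot)=h$ on it, so it is a point. The function $p$ has compact graph and is therefore continuous. The last assertion is (iv). □

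**Proof of Theorem 3.3** Put $\Delta=H_--H_+$.

**1. Normals.** We claim that every $(q,p)\in N(y,v)$, with $y$ near the trajectory, can be written as
$$q=q'+\beta\nabla g(y),\qquad\beta g(y)=0,\qquad\beta\Delta(y,p)\ge0,\tag{15}$$
where $(q',p)\in N(\operatorname{Graph}F_i,(y,v))$ for some $i\in I(y)$. In particular $|q'|\le R|p|$, with $R$ a common local Lipschitz constant of the $F_i$.

This description is stable under limits and obvious off the interface. So it suffices to consider a Fréchet normal with $g(y)=0$. Then $v$ maximizes $\langle p,\cdot\rangle$ on $F_0(y)$.

If $\Delta(y,p)>0$, then $v\in F_-(y)$, and $(q,p)$ is normal to the subset $\operatorname{Graph}F_-\cap\{g\le0\}$ of Graph $F$. The intersection rule, which applies because $F_-$ is Lipschitz, gives (15) with $\beta\ge0$. The case $\Delta<0$ is symmetric. If $\Delta=0$, use the subset $\operatorname{Graph}F_0\cap\{g=0\}$.

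**2. Single-valuedness.** Take the arc constructed in Sect. 5. Off the interface, Theorem 3.2(b) applies. Let $g(\bar x(t))=0$. By (15) the components of $\pm\Theta$ are admissible, so $P^t$ lies on a line parallel to $\nabla g(\bar x(t))$.

Suppose that some $P(s)\subset P^t$ is a nondegenerate segment, and that $\Delta>0$ at a relatively interior point $p^*$ of it. Take $W=-\phi(\langle p,\nu(x)\rangle)$. Here $\phi$ is smooth and nondecreasing, and $\phi'$ is positive at $\langle p^*,\nu(\bar x(t))\rangle$ and supported close to this value. By (15), $W$ is admissible at every point of the line. It is not constant on $P(s)$, which contradicts (vi).

The case $\Delta<0$ is symmetric, so $\Delta=0$ on $P(s)$. On the interface, (v) is exactly statement (c). Hence $H_-=H_+=h$ on $P(s)$, contrary to (H₄). Thus $P$ is single-valued and continuous, and $p_m\circ\tau_m\to p$ uniformly.

**3. The adjoint equation.** Use (15) and measurable selection to write $\dot p_m=q_m+\beta_m\nabla g(y_m)$. The $q_m$ are uniformly bounded, and $(q_m,p_m)$ is within $\varepsilon_m$ of a normal to Graph $F_i$ at $(y_m,v_m)$ for some $i\in I(y_m)$. Moreover $\beta_mg(y_m)=0$, and $\beta_m\Delta(y_m,\cdot)\ge0$ at a point within $\varepsilon_m$ of $p_m$.

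We may assume that $q_m\to q$ weakly in $L^1$. The values $p_m(t)$ converge off a countable set of $t$, so Mazur's theorem gives the inclusion in (a). Each $F_i$ is continuous and convex-valued. Hence the existence of a normal of the form $(q,p(s))$ implies that $\dot{\bar x}(t)$ maximizes $\langle p(s),\cdot\rangle$ on $F_i(\bar x(t))$. Together with (iv), this proves (a).

Put $\mu_m=\int\beta_m$. Since $|\beta_m|\le c(1+|\dot p_m|)$, Proposition 4.1(b) allows us to replace $y_m$ by $x_m$. Uniformly in $t$,
$$\mu_m(t)=\int_0^t\langle\nu(x_m),\dot p_m-q_m\rangle+o(1),$$
$$p_m(t)=p_m(0)+\int_0^tq_m+\int_0^t\nabla g(x_m)\,d\mu_m+o(1).$$
Integration by parts in the first formula shows that $\mu_m\circ\tau_m$ converges uniformly to a continuous function $\mu$. Integration by parts in the second then gives (5). The conditions on the sign and support of $\beta_m$ give (b).

Finally, suppose that $\mu$ is not monotone on an interval where $\tau$ is constant. Then $p$ traverses some nondegenerate segment parallel to $\nabla g$ in both directions. By (b), $\Delta=0$ on this segment, and by (c), $H_-=H_+=h$ there. This contradicts (H₄) and proves (d). □

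## 7 Two Examples and an Open Problem

**Example 7.1** *Hypothesis* (H₃) *cannot be dropped.* Let $n=2$, and let Graph $F$ be the union of
$$\mathbb R^2\times\{0\},\qquad\{x_1\le0\}\times\{(1,1)\},\qquad\{x_1\ge0\}\times\{(-1,1)\}.$$
Minimize $|x_1(0)|+x_2(0)-x_2(T)$ with free ends. Along every trajectory $|x_1|+x_2$ is constant, since $\dot x=0$ a.e. on the set where $x_1=0$. The cost therefore equals $|x_1(T)|$, and $\bar x\equiv0$ is a global minimizer.

Suppose that the conclusion of Theorem 3.1 holds. Then (iv) gives $h=0$, and (ii) gives $p^1=(0,\lambda)$. Since $\underline H(0,p^1)=\lambda$, property (v) forces $\lambda=0$ and $p^1=0$.

Every normal $(q,p)$ has $q_2=0$. By (iii) and (vi), the second coordinate therefore vanishes on every $P(s)$. Near a costate $(p_1,0)$ with $p_1>0$, the velocity $(-1,1)$ is not an approximate maximizer, so $q_1\ge-\varepsilon$ on $\mathcal N_\varepsilon$. Likewise $q_1\le\varepsilon$ if $p_1<0$.

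Let $\phi$ be smooth, even, nondecreasing on $[0,\infty)$ and zero near the origin. Then $W=-\phi(p_1)$ is admissible along the arc, with $D^+W\le0$. As $p^1=0$, properties (iii) and (vi) give $\phi(p_1)=0$ on the whole arc. This holds for every such $\phi$, so $P\equiv\{0\}$, contrary to (i).

**Example 7.2** *Set-valued costates are unavoidable.* We use the standard spiral map. Near the origin of $\mathbb R^2$, let $\phi$ rotate each point $y$ through the angle $\log\log(1/|y|)$. Put $F(\phi(y))=\phi'(y)B$ for $y\ne0$, and $F(0)=B$. The values are ellipses. Since $\phi'(y)$ differs from a rotation by $O(1/\log(1/|y|))$, the mapping $F$ is continuous.

For small $T$, minimize $-|x(T)|$ subject to $x(0)=0$. We have $H(x,x/|x|)=1$, so $\bar x(t)=\phi(t,0)$ is optimal. By Remark 3.2 and (ii), any multiplier has $h>0$. By (iv), $P_*(t)=\{h\bar x(t)/t\}$ for almost every $t$. This vector winds infinitely often as $t\downarrow0$. Hence $P(s_0)$ contains the whole circle of radius $h$, where $s_0=\max\tau^{-1}(0)$.

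Dependence on time is covered when (H₂) and (H₃) hold in $(t,x)$, since $t$ can be added to the state. The theorems of [3, 7] allow measurable dependence on $t$ and unbounded values, under Lipschitz hypotheses, and are not contained in Theorem 3.1. We do not know whether a common extension exists that remains informative. The difficulty is that the energy law, which restricts the fast motion of the costate, is lost when the data are only measurable in time.

## 8 Conclusions

For autonomous, locally bounded inclusions, Lipschitz continuity is not needed to construct multipliers. Convexity or continuity at each point is enough, provided the state constraint is epi-Lipschitz where the values are nonconvex. What a Lipschitz bound adds is that the costate moves at finite speed. Without it, the fast motion is still restricted by the singular directions and the energy law. For the layered systems and Filippov systems considered here, these restrictions give a single-valued costate with no assumption on the switching structure of the optimal trajectory.
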